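# The Best Possible Error Bounds from a Single Bellman Update in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic shortest path problems with positive costs, Hansen and Abdoulahi showed that when a lower-bound function has a Bellman residual below the smallest action cost, the greedy policy is proper and its cost can be bounded. We determine the strongest conclusion that follows from the same update, that is, from the old values, the new values, and the costs of the chosen actions. For costs of any sign, we give a test that passes exactly when these data force the policy to be proper. When it passes, we give a cost bound that is attained, at all states at once, by a problem producing the same data.

Suppose the residual of each state is below the cost of its own action, as it is whenever the earlier theorem applies. Then the bound is computed for all $n$ states in $O(n\log n)$ time, without reading any transition probability. This time is optimal for algebraic computation trees. In the remaining cases the bound is given by a linear program. We also show that if the probabilities of entering the goal are added to the data, computing the best bound is as hard as evaluating a discounted Markov chain with two successors per state.

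## Introduction

Value iteration, and heuristic search algorithms such as LAO* (Hansen and Zilberstein 2001), solve a stochastic shortest path (SSP) problem only in the limit. A planner that stops after finitely many updates needs to know whether its policy reaches the goal, and at what cost.

One way to find out is to do more backups. Bounded RTDP (McMahan, Likhachev, and Gordon 2005) and interval iteration (Baier et al. 2017) maintain an upper-bound function. Sound value iteration (Quatmann and Katoen 2018) maintains survival probabilities. Optimistic value iteration (Hartmanns and Kaminski 2020) guesses an upper bound and then verifies it.

Another way is to use numbers that the update has already produced. MacQueen (1966) and Porteus (1971) did this for discounted problems. Hansen (2011) did it for SSP problems with positive costs and a monotone upper-bound function, and Hansen and Abdoulahi (2015) did it for a lower-bound function. Hansen and Abdoulahi (2016) and Hansen (2017) later removed the restriction on costs by also updating a steps-to-go function. These upper bounds apply the worst residual to every remaining step. Residuals measured relative to the stage cost appear in relaxed dynamic programming (Lincoln and Rantzer 2006), and Granzotto et al. (2026) study state-dependent stopping rules for deterministic systems.

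In this paper we find the best bound that the data of one update permit, and show how to compute it quickly. Our contributions are as follows.

- Theorem 1 gives an exact test for properness and the exact worst-case cost. A single sweep computes this cost when each residual is below the cost of its own action. The bound is never weaker than that of Hansen and Abdoulahi (2015). Applied to a steps-to-go function, it is never weaker than the steps-to-go bound.
- For positive costs and a nonnegative consistent heuristic, Theorem 2 gives a stopping rule that no rule using the same data can improve.
- Theorem 3 shows that the sweep has optimal complexity. For nonnegative residuals, it also gives an approximation with constant work per state, plus the cost of processing a table.
- For positive costs and nonnegative values, Theorem 4 uses the Q-values of all actions to give the best lower bound on the optimal cost. For consistent heuristics, with costs known only from below, it also gives the best upper bound.
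- Theorem 5 shows that using a second vector jointly with the first makes the best bound as hard to compute as policy evaluation.

Several ingredients are borrowed. Rescaling a potential by a concave function is the idea behind probabilistic recurrence bounds (Karp, Upfal, and Wigderson 1988) and the variable drift theorem (Mitavskiy, Rowe, and Cannings 2009; Johannsen 2010). Those results prescribe the rescaling by an integral, which is not tight in general (Lengler 2017). Treating the worst transition matrix as an optimal policy comes from robust dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005). The role of concave envelopes under a mean constraint is classical (Kemperman 1968). Our main new observation is that the resulting fixed-point problem can be solved exactly, without iteration, by a variant of the convex hull scan of Andrew (1979).

Our optimality claims are relative to the stated data, and methods that perform further backups may do better. Corollary 1 says exactly when the new bound improves on the best linear one.

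We first review the earlier bounds and prove the main theorem. We then discuss heuristic search, examine the performance of the bounds analytically, and give two extensions.

## SSP problems and value iteration

Let $S=\{1,\dots,n\}$ be the non-goal states. The goal states are merged into an absorbing, cost-free state $0$, where every value function is zero. Each state $i$ has finitely many actions $a$, with costs $g_i^a$ and transition probabilities $P_{ij}^a$.

For a policy $\mu$, let $g$ be its cost vector and $P$ its substochastic transition matrix on $S$. The policy, or the matrix $P$, is *proper* if the goal is reached with probability 1 from every state. Equivalently, no non-empty subset of $S$ is closed under $P$. In that case $(I-P)^{-1}=\sum_{t\ge0} P^t$, and the cost-to-go is $J_\mu=(I-P)^{-1}g$.

Whenever we refer to the optimal cost $J^*$ of an SSP problem, we assume that costs are positive and that a proper policy exists. A policy is *$\epsilon$-optimal* if $J_\mu(i)-J^*(i)\le\epsilon$ for all $i$.

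### Value iteration

The Bellman operator is $TJ(i)=\min_a\{g_i^a+\sum_{j\in S}P^a_{ij}J(j)\}$. We use the following result of Bertsekas and Tsitsiklis (1991). Suppose that a proper policy exists and that every improper policy has cost $+\infty$ from some state. Then the optimal cost is the unique fixed point of $T$, it is attained by a proper policy, and $T^kJ$ converges to it for every $J$. This covers positive costs, and it covers costs of any sign when all policies are proper.

A function $J$ is *consistent* if $J\le TJ$. By monotonicity of $T$, it then satisfies $TJ\le J^*$.

Fix a vector $J$ and a policy $\mu$, and put
$$J'=g+PJ,\qquad c=J'-J .$$
In value iteration, $\mu$ is greedy, and $J$ and $J'=TJ$ are successive iterates. If $\mu$ is proper, then
$$J_\mu=J'+PE,\qquad\text{where } E=J_\mu-J=(I-P)^{-1}c. \tag{1}$$

### Error bounds

Let $\bar c=\max_i c_i$, and let $\underline g>0$ be the smallest action cost. Theorem 1 of Hansen and Abdoulahi (2015) concerns a lower-bound function $J$ and a greedy policy $\mu$. It states that if $\bar c<\underline g$, then $\mu$ is proper and, after rearranging,
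$$J_\mu(i)\le J'(i)+\frac{\bar c}{\underline g-\bar c}\,\bigl(J'(i)-\underline g\bigr). \tag{2}$$
Here $\bar c\ge0$, since otherwise $J^*\le J'<J$.

The steps-to-go approach updates a second vector by $N'=\mathbf 1+PN$, and sets $\bar n=\max_i\{N'(i)-N(i)\}$. For $0\le\bar n<1$ and $\bar c\ge0$, it gives
$$J_\mu(i)\le J'(i)+\frac{\bar c}{1-\bar n}\,\bigl(N'(i)-1\bigr). \tag{3}$$
Both bounds derive from the bound $J'(i)+\bar c\,(N_\mu(i)-1)$ of Bertsekas (2005), where $N_\mu$ is the expected number of steps to the goal.

## Optimal convergence test and bounds

We treat (2) and (3) together. A *potential* is any vector $V$ for which $PV$ is known. Write
$$x_i=V(i),\qquad x_0=0,\qquad m_i=(PV)(i).$$
We call the triples $(x_i,m_i,c_i)$ the *record* of the update. The main case is $V=J$. It requires no additional backup, because
$$m_i=J'(i)-g_i,\qquad x_i-m_i=g_i-c_i .$$

A substochastic matrix $\tilde P$ is *compatible* if $\tilde Px=m$. For $V=J$, these are exactly the matrices that produce the same $J'$ from the same $J$ and $g$. For other potentials, we pair $\tilde P$ with the costs $J'-\tilde PJ$, which again reproduces $J'$ and the record. In both cases, (1) shows that a proper compatible matrix has cost-to-go $J'+\tilde P(I-\tilde P)^{-1}c$.

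Let $D$ be the smallest interval containing $x_0,\dots,x_n$. A *certificate* is a concave function $f:D\to\mathbb R$ with
$$f(0)\ge0,\qquad f(x_i)\ge c_i+f(m_i)\quad\text{for all } i\in S. \tag{4}$$
A *trap* is a pair of states $u,v\in S$, possibly equal, such that $x_u\le m_u\le x_v$ and $x_u\le m_v\le x_v$.

**Theorem 1.** *Let the costs, the vector $J$, the policy $\mu$ and the potential $V$ be arbitrary.*

1. *Every compatible matrix is proper if and only if there is no trap. This can be decided from the record in $O(n\log n)$ time.*
2. *If there is no trap, there is a pointwise least certificate $e$, and*
$$J_\mu(i)\le J'(i)+e(m_i)\qquad\text{for all } i\in S. \tag{5}$$
*There is a compatible matrix, with at most two successors per state, whose cost-to-go equals the right-hand side at every state.*
3. *Suppose that $m_i<x_i$ for all $i$, which for $V=J$ means $c_i<g_i$. Then there is no trap, and $e$ and all the bounds (5) can be computed from the record and $J'$ in $O(n\log n)$ time.*

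Time is measured in arithmetic operations and comparisons.

*Proof.* 1. Suppose a compatible matrix has a non-empty closed set $C\subseteq S$. Let $u$ and $v$ minimize and maximize $x$ on $C$. Both $m_u$ and $m_v$ are averages of $x$ over $C$, so $(u,v)$ is a trap. Conversely, given a trap, replace rows $u$ and $v$ of $P$ by distributions on $\{u,v\}$ with means $m_u$ and $m_v$. The result is compatible and improper.

To search for a trap, sort the states by $x$. Let $u$ and $v$ be the lowest and highest remaining states. If both $m_u$ and $m_v$ lie in $[x_u,x_v]$, they form a trap. Otherwise, one of the two has its mean outside this interval, and so belongs to no trap among the remaining states. Delete it and repeat.

2. Let $f$ be any certificate and $\tilde P$ any compatible matrix. By part 1, $\tilde P$ is proper. Put $w_i=f(x_i)$. Jensen's inequality and $f(0)\ge0$ give $(\tilde Pw)_i\le f(m_i)$. Hence $c\le(I-\tilde P)w$ by (4). Since $(I-\tilde P)^{-1}$ is nonnegative, the vector $\tilde E=(I-\tilde P)^{-1}c$ satisfies
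$$\tilde E(i)\le f(x_i),\qquad (\tilde P\tilde E)(i)\le f(m_i). \tag{6}$$

Now consider an auxiliary problem in which state $i$ yields reward $c_i$. An action at $i$ is a distribution $p$ on $S\cup\{0\}$ under which $x$ has mean $m_i$. We require $p$ to be either a point mass or supported on two states $j,j'$ with $x_j<m_i<x_{j'}$. The action sets are finite and non-empty, and every policy is proper by part 1. The maximal expected total reward $E^*$ is therefore attained by a policy with some matrix $P^*$, and
$$E^*(i)=c_i+\max_p\sum_jp_jE^*(j),\qquad E^*(0)=0 .$$

Let $e$ be the upper boundary of the convex hull of the points $(x_j,E^*(j))$ for $j\in S\cup\{0\}$. The maximum above equals $e(m_i)$. Thus $e(x_i)\ge E^*(i)=c_i+e(m_i)$ and $e(0)\ge0$, so $e$ is a certificate.

By (6) applied to $P^*$, every certificate lies above all of these points, and hence above $e$. Inequality (5) follows from (1) and (6) applied to $P$. Finally, $(P^*E^*)(i)=e(m_i)$ for all $i$, so $P^*$ attains the bound.

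3. A trap requires $m_u\ge x_u$, so there is none. Every $m_i$ is at least $\min\{0,\min_{j\in S} x_j\}$. Applying this to the lowest state shows that all $x_i$ are positive, and so all $m_i$ are nonnegative. Lemma 1 below, with one single-item clause per state, now computes $e$. Each value $e(m_i)$ is then found by binary search. ∎

We state the lemma in a form that also allows a choice among actions. An *item* is a triple $(x,m,c)$ with $0\le m<x$. A *clause* is a finite non-empty set of items with a common first coordinate $x$, called its *position*. A function $f$ *satisfies* the clause if
$$f(x)\ge\min\{c+f(m)\},$$
where the minimum is over the items of the clause. The clause is *tight* if equality holds.

**Lemma 1 (the sweep).** *Consider a non-empty family of clauses, with $M$ items in all and largest position $X$. Among the concave functions $f$ on $[0,X]$ that have $f(0)\ge0$ and satisfy every clause, there is a least one, $e$. It is piecewise linear and $e(0)=0$. Each of its vertices other than $0$, including $X$, is the position of a tight clause. It can be computed in $O(M\log M)$ time.*

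*Proof.* We process the distinct positions in increasing order. We maintain a function $F$ on $[0,z]$ that has the stated properties for the clauses processed so far. Initially $z=0$ and $F(0)=0$.

Let $x>z$ be the next position. For each item at this position, define
$$y(x,m,c)=\max_{0\le t\le\min\{m,z\}}\Bigl\{F(t)+c\,\frac{x-t}{x-m}\Bigr\}. \tag{7}$$
Take the minimum of (7) within each clause at $x$, and let $y$ be the largest of these minima. Let $H$ be the least concave function on $[0,x]$ that lies above $F$ and above the point $(x,y)$. For some vertex $\tau$ of $F$, the function $H$ equals $F$ on $[0,\tau]$ and is affine on $[\tau,x]$, with $H(x)=y$. We check that $H$ has the stated properties.

*New clauses.* Since $F$ is concave, $H(m)$ is the greatest height at $m$ of a segment joining a point $(t,F(t))$, with $t\le\min\{m,z\}$, to $(x,y)$. Therefore
$$H(x)-H(m)=\min_{0\le t\le\min\{m,z\}}\ \frac{x-m}{x-t}\,\bigl(y-F(t)\bigr).$$
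So $H(x)-H(m)$ is greater than, equal to, or less than $c$ according as $y$ is greater than, equal to, or less than $y(x,m,c)$. Every new clause is thus satisfied, and a clause that determines $y$ is tight.

*Old clauses.* On $[0,z]$, the difference $H-F$ is zero up to $\tau$. From $\tau$ on, it is nonnegative and convex, being an affine function minus a concave one. It is therefore nondecreasing on $[0,z]$. For every old item $(x',m',c')$, it follows that
$$H(x')-H(m')\ge F(x')-F(m').$$
So old clauses remain satisfied. The old vertices that survive lie in $[0,\tau]$, where nothing has changed, so their clauses remain tight.

*Minimality.* Let $f$ be concave on $[0,x]$, with $f(0)\ge0$, and let it satisfy the old and new clauses. By induction, $f\ge F$ on $[0,z]$. A clause that determines $y$ contains an item with $f(x)-f(m)\ge c$. For $t\le m$, concavity gives
$$\frac{f(x)-f(t)}{x-t}\ge\frac{f(x)-f(m)}{x-m}\ge\frac{c}{x-m}.$$
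Hence $f(x)\ge y(x,m,c)\ge y$, and so $f\ge H$.

*Time.* Keep the vertices of $F$ in an array used as a stack. The expression in (7) is concave and piecewise linear in $t$, so binary search maximizes it in $O(\log M)$ time. Finding $\tau$ pops vertices, and each vertex is pushed only once. ∎

The worst-case chain has cycles, so it may be surprising that one pass suffices. A later state can raise the values at earlier ones. However, it can only steepen the function there, and steepening never violates an earlier constraint.

If there is no trap but $m_i\ge x_i$ for some state, $e$ can be found by linear programming. The proof of part 2 shows that its vertices lie among $x_0,\dots,x_n$. It therefore suffices to minimize the sum of its values at these points, subject to (4) and concavity. These are $O(n)$ linear constraints.

We next compare (5) with the earlier bounds.

**Corollary 1.** *Suppose that $m_i<x_i$ for all $i$. Let $\rho=\max_i c_i/(x_i-m_i)$, and let $x^*$ be the largest $x_i$ among the maximizers. Then $e(t)=\rho t$ for $t\le x^*$, and $e(t)<\rho t$ for $t>x^*$. Whenever (2) applies, the bound (5) with $V=J$ is at most (2). Whenever (3) applies, the bound (5) with $V=N$ is at most (3).*

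*Proof.* The function $\rho t$ is a certificate, so $e(t)\le\rho t$. The chord slope of $e$ over $[0,x^*]$ is at least its chord slope over $[m_i,x^*]$, where $i$ is a maximizer at $x^*$. The latter slope is at least $\rho$. Concavity then gives $e(t)\ge\rho t$ on $[0,x^*]$.

If there are states above $x^*$, let $\rho'<\rho$ be their largest ratio. The function that starts at the origin, with slope $\rho$ up to $x^*$ and slope $\rho'$ afterwards, is a certificate. This proves the strict inequality.

Under the hypotheses of (2), we have $x_i-m_i\ge\underline g-\bar c>0$. Thus $0\le\rho\le\bar c/(\underline g-\bar c)$, and also $m_i\le J'(i)-\underline g$. Under the hypotheses of (3), we have $x_i-m_i\ge1-\bar n>0$. Thus $\rho\le\bar c/(1-\bar n)$, and $m_i=N'(i)-1$. ∎

The earlier bounds are therefore linear certificates. The choice $V\equiv1$ gives the MacQueen–Porteus upper bound for discounted problems. With $V\equiv1$ and $J=0$, applied to the $k$-step chain, it gives the upper bound of sound value iteration for Markov chains (Quatmann and Katoen 2018, Theorem 3).

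A linear certificate is optimal when the worst ratio occurs at a state of highest potential. In particular, if costs are uniform and the residual is largest at a state of highest value, then (2) cannot be improved from these data.

We now turn the bound into a stopping rule.

**Theorem 2.** *Let costs be positive, let $J\ge0$ be consistent, let $\mu$ be greedy, and take $V=J$. Consider all SSP problems on $S$ in which updating $J$ returns $J'$ and a greedy policy with cost vector $g$. That policy is $\epsilon$-optimal in all of these problems if and only if there is no trap and $\max_ie(m_i)\le\epsilon$. If there is no trap, its largest possible loss $J_\mu(i)-J^*(i)$ at state $i$ is exactly $e(m_i)$.*

*Proof.* Consistency gives $J^*\ge J'$ in each such problem. So if there is no trap, the loss is at most $e(m_i)$ by (5).

Conversely, take any compatible matrix with costs $g$. Add at each state $i$ an action that enters the goal at cost $J'(i)>0$. The update still returns $J'$, the original action is still greedy, and $J^*=J'$. If there is no trap, the matrix $P^*$ gives loss $e(m_i)$ at every state $i$. If there is a trap, an improper compatible matrix gives infinite loss at some state. ∎

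## Heuristic search

Suppose a search algorithm holds a closed policy, meaning that every non-goal state it reaches from the start state $s_0$ has been expanded. Theorem 1 then applies with $S$ equal to this reachable set, and the record can be collected while the set is updated. If $J$ is admissible, then $J'(s_0)\le J^*(s_0)$. The search may therefore stop once $e(m_{s_0})\le\epsilon$.

**Algorithm 1: Upper bound for a closed policy**

```
Input: for each state i reachable from s0 under the policy,
       x_i = J(i),  m_i = J'(i) - g_i,  c_i = J'(i) - J(i)

if m_i >= x_i for some i then return infinity
F <- stack containing the vertex (0, 0)
for each distinct value x among the x_i, in increasing order do
    y <- maximum of y(x_i, m_i, c_i) over all i with x_i = x   // Eq. (7)
    while F has at least two vertices, and its top vertex lies on or
          below the segment from the previous vertex to (x, y) do
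        pop F
    push (x, y) onto F
return J'(s0) + F(m_s0)                      // linear interpolation
```

We will use one elementary fact several times.

> (∗) If $f$ is concave, $m<x$, and $f(x)\ge f(m)$, then $f$ is nondecreasing on $[0,m]$.

Algorithm 1 remains valid for in-place (Gauss–Seidel) updates, provided that values never decrease during the pass. Let $J$ hold the values at the start of the pass, and let $J'(i)$ be the value written by the backup that selects $\mu(i)$.

The true mean $\tilde m_i=(PJ)(i)$ is then at most the recorded $m_i$, and the true residual is at most the recorded $c_i\ge0$. If the algorithm's test passes, then $0\le\tilde m_i\le m_i<x_i$, and (∗) gives $e(\tilde m_i)\le e(m_i)$. So the computed function is a certificate for the true record, and (5) follows. We claim optimality only for synchronous updates.

## Performance of bounds

We report no experiments. Two examples show that the improvement can be arbitrarily large.

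**Unit costs.** State $i>1$ moves to $i-1$. State $1$ stays or enters the goal with equal probability. Let $J(i)=i$. Then $c_1=1/2$, all other residuals vanish, and $e(t)=\min\{t,1\}$. For $n\ge2$, the bound (5) at state $n$ is $n+1$, which is exact. The bound (2) is $2n-1$, as is that of the best linear certificate.

**Number of updates.** Let $0<\epsilon,p\le1/2$, and put $q=1-p$ and $\delta=\epsilon p$. There are two states.

- State $1$ has cost $\delta$. It enters the goal with probability $p$ and otherwise stays.
- State $2$ has cost $1$. It moves to state $1$ with probability $\delta$ and otherwise stays.

Start from the consistent heuristic $J_0=(\delta,\ \delta+1/\delta)$. The first update has $c=(q\delta,0)$, and $e(t)=(q/p)\min\{t,\delta\}$. The bound (5) equals $J^*$ at both states and exceeds $J_1$ by at most $q\epsilon$. So one update certifies accuracy $\epsilon$.

At update $k$, the residual at state $1$ is $\delta q^k$. Every linear certificate with $V=J$ has slope at least $q^k$, and $m_2\ge1$. Its error term at state $2$ is therefore at least $q^k$, and the same holds for (2).

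The error term in (3) is at least that of the Bertsekas bound with the exact $N_\mu$. Since $N_\mu(2)=1/\delta+1/p$, this term is also at least $q^k$. All of these bounds need at least $\ln(1/\epsilon)/(2p)$ updates to certify accuracy $\epsilon$, and $p$ may be arbitrarily small.

The bound (2) needs only constant work per state. The next theorem shows that this is impossible for the exact optimum, but nearly possible for an approximation.

**Theorem 3.**

1. *Any algebraic computation tree that computes the bounds (5) at all states has depth $\Omega(n\log n)$. This holds even for $V=J$ and $0\le c_i\le\bar c<\underline g$.*
2. *Suppose that $m_i<x_i$ and $c_i\ge0$ for all $i$. Let $0<\eta\le1/2$, let $\xi$ and $X$ be the smallest and largest $x_i$ for $i\in S$, and let $K=\eta^{-1}\log(X/(\eta\xi))$. If rounding to a geometric grid takes unit time, then in $O(n+K^2\log K)$ time one can compute a certificate $\hat e$ and all values $\hat e(m_i)$, with*
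$$e(m_i)\le\hat e(m_i)\le\frac{(1+\eta)^2}{1-\eta}\,e(m_i)\qquad\text{for all } i .$$

*Proof.* 1. Deciding whether two sets $\{a_1,\dots,a_r\}$ and $\{b_1,\dots,b_r\}$ of reals in $[1,2]$ are disjoint requires depth $\Omega(r\log r)$ (Ben-Or 1983). Let $\phi(t)=t(6-t)/10$. Create $2r$ states with records $(a_i,0,\phi(a_i))$ and $(3,b_j,0)$.

These records are realizable. States of the first kind enter the goal. States of the second kind stay with probability $b_j/3$ and otherwise enter the goal. The costs $x-m+c$ are at least $1$, while $\bar c\le0.8$.

The function $\phi$ is a certificate, so $e\le\phi$, and (4) then forces $e(a_i)=\phi(a_i)$. The function $e$ is affine between consecutive points of $\{0,a_1,\dots,a_r,3\}$, whereas $\phi$ is strictly concave. Hence $e(b_j)=\phi(b_j)$ exactly when $b_j$ equals some $a_i$. The bounds thus decide disjointness with $O(r)$ further operations.

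2. Write $f[s,t]$ for the chord slope of $f$ over $[s,t]$. For concave $f$, it is nonincreasing in each endpoint. Put $\rho_i=c_i/(x_i-m_i)\ge0$ and $\lambda=(1+\eta)^2$.

Use the grid consisting of $0$ and the points $\eta\xi(1+\eta)^j$ for $j\ge0$. Round $m_i$ up to a grid point $\hat m_i$. Let $\hat x_i$ be the least grid point that is at least $x_i$ and greater than $\hat m_i$. Then $\hat x_i\le\lambda x_i$. Also, either $\hat m_i\le\lambda m_i$ or $\hat m_i=\eta\xi$.

For each of the $O(K^2)$ pairs $(\hat x,\hat m)$ that occur, store the largest $\rho_i$ and call it $\hat\rho$. Let $\hat e$ be the result of the sweep on the single-item clauses $(\hat x,\hat m,\hat\rho(\hat x-\hat m))$. Tabulating $\hat e$ on the grid gives the stated time. Since $\hat e[m_i,x_i]\ge\hat e[\hat m_i,\hat x_i]\ge\rho_i$, the restriction of $\hat e$ to $[0,X]$ is a certificate. So $\hat e\ge e$ there.

For the other inequality, let $e^+(t)=\max_{s\le\min\{t,X\}}e(s)$. This function is concave and nondecreasing. By (∗), $e^+(m_i)=e(m_i)$, so $e^+[m_i,x_i]\ge\rho_i$. Define
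$$f(t)=\frac{\lambda\, e^+(t/\lambda)}{1-\eta}.$$
If $\hat m_i\le\lambda m_i$, then $f[\hat m_i,\hat x_i]\ge e^+[m_i,x_i]\ge\rho_i$.

Otherwise $\hat m_i=\eta\xi$. Since $e^+$ is linear on $[0,\xi]$, we have $e^+(\eta\xi)=\eta\, e^+(\xi)\le\eta\, e^+(x_i)$. Hence
$$f[\hat m_i,\hat x_i]\ge\frac{e^+[\eta\xi,x_i]}{1-\eta}\ge e^+[0,x_i]\ge\rho_i .$$

So $f$ satisfies all the rounded clauses. By minimality, $\hat e(m_i)\le f(m_i)\le\lambda e(m_i)/(1-\eta)$. ∎

## Extensions

### Using all actions

An update computes $Q_i^a=g_i^a+\sum_jP_{ij}^aJ(j)$ for every action, and so far we have used only the chosen one. Let $M$ be the number of state-action pairs. Below, all problems have the same states and actions.

**Theorem 4.** *Let costs be positive and let $J\ge0$.*

1. *From $J$, the costs and the Q-values, one can compute in $O(M\log M)$ time a vector $L\le J^*$. Some SSP problem with the same costs and Q-values has $J^*=L$. The function $J$ need not be admissible.*
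2. *Suppose that $J$ is consistent, and that the costs are known only to satisfy $g_i^a\ge\gamma_i^a>0$. Call an action descending if $Q_i^a-\gamma_i^a<J(i)$. Consider all SSP problems with the given Q-values and cost bounds.*
   - *If some state has no descending action, its optimal cost is unbounded over these problems.*
   - *Otherwise, one can compute in $O(M\log M)$ time a policy $\pi$ and a vector $U$ such that $\pi$ is proper and $J_\pi\le U$ in all of these problems, and $J^*=U$ in one of them.*

*Proof.* Put $x_i=J(i)$ and $X=\max_ix_i$. Both parts use the following construction after a sweep. For each vertex $z>0$, choose a state $i_z$ that owns a tight clause at $z$, and let $i_0$ be the goal. To *route an action to $m$* is to send it to $i_z$ and $i_{z'}$, where $z\le m\le z'$ are consecutive vertices, with probabilities that give mean $m$.

1. Put $m_i^a=Q_i^a-g_i^a\in[0,X]$. If $X=0$, take $L(i)=\min_ag_i^a$, which is attained when every action enters the goal.

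Otherwise, run the sweep on the single-item clauses $(x_i,m_i^a,-g_i^a)$ for all pairs with $m_i^a<x_i$. One of them has position $X$, since otherwise no action could leave the states of value $X$. Let $\ell=-e$, a convex function with $\ell(0)=0$.

The zero function satisfies every clause, so $\ell\ge0$, and therefore $\ell$ is nondecreasing. It follows that
$$\ell(x_i)\le g_i^a+\ell(m_i^a)$$
for all pairs, including those left out of the sweep. Define $L(i)=\min_a\{g_i^a+\ell(m_i^a)\}$.

Let $\sigma$ be a proper policy, with costs $g_\sigma$ and matrix $P_\sigma$, and put $w_i=\ell(x_i)$. Jensen's inequality gives $\ell(m_i^{\sigma(i)})\le(P_\sigma w)_i$. Hence $w\le g_\sigma+P_\sigma w$, and so $w\le J_\sigma$. Then $J_\sigma\ge g_\sigma+P_\sigma w\ge L$, which proves $L\le J^*$.

For attainment, route every action to its $m_i^a$. This preserves the Q-values. Tightness gives $L(i_z)=\ell(z)$, so $L=TL$ in the new problem. Every action leads to the goal or to states $i_z$, and the tight action at $i_z$ moves to a lower vertex with positive probability. A proper policy therefore exists, and $J^*=L$.

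2. Suppose state $i$ has no descending action. Let each of its actions enter the goal with probability $\delta$ and otherwise stay, at cost $Q_i^a-(1-\delta)x_i\ge\gamma_i^a$. Let every other action enter the goal, at a cost equal to its Q-value. The data are unchanged, and $J^*(i)\ge\min_a\gamma_i^a/\delta$, where $\delta>0$ is arbitrarily small.

Now suppose every state has a descending action. Put $m_i^a=Q_i^a-\gamma_i^a\ge0$ and $c_i^a=Q_i^a-x_i\ge0$. Give state $i$ the clause consisting of the items $(x_i,m_i^a,c_i^a)$ of its descending actions, and run the sweep. Let $U(i)$ be the minimum of $Q_i^a+e(m_i^a)$ over these actions, and let $\pi(i)$ attain it.

In any problem with the given data, the true mean of the action $\pi(i)$ lies in $[0,m_i^{\pi(i)}]$. By (∗), $e$ is nondecreasing on this interval, so it is a certificate for the true record of $\pi$. Theorem 1 shows that $\pi$ is proper and that $J_\pi\le U$.

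For attainment, give each descending action cost $\gamma_i^a$ and route it to $m_i^a$. Make every other action a self-loop of cost $c_i^a\ge\gamma_i^a$. This preserves the data. Tightness gives $U(i_z)=z+e(z)$. A backup of $U$ therefore yields $Q_i^a+e(m_i^a)$ for a descending action, and more than $U(i)$ for any other action. So $U=TU$, and $J^*=U$. ∎

The policy $\pi$ need not be greedy. Consider one state with a self-loop of small cost $\delta$ and an action that enters the goal at cost $1$. Starting from $J=\delta$, the greedy policy remains improper for about $1/\delta$ updates. With $\gamma=g$, Theorem 4 gives $L=U=1$ at once.

### Using a second vector

One can apply Theorem 1 to several potentials and keep the smallest bound. It is natural to ask for the best bound from two potentials used jointly. This is already as hard as policy evaluation when the second potential is constant.

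**Theorem 5.** *Consider a Markov chain with $n$ states, at most two successors per state, costs in $[0,1]$, and discount factor $\beta^2$, where $0<\beta<1$ is given. In $O(n)$ time one can construct a one-action SSP problem with $3n$ states and a vector $J$, with $0\le c_i\le\bar c<\underline g$, that have the following property. The values of the given chain are obtained by $n$ subtractions from the least upper bound on the cost-to-go over all substochastic $\tilde P$ with $\tilde PJ=PJ$ and $\tilde P\mathbf 1=P\mathbf 1$.*

*Proof.* Suppose state $i$ has cost $h_i$, and moves to $j_i$ with probability $p_i$ and to $j_i'$ otherwise. Define a stochastic matrix $\Pi$ on $\{1,\dots,3n\}$ as follows. State $i\le n$ moves to $n+2i-1$ with probability $p_i$, and to $n+2i$ otherwise. These two states move deterministically to $j_i$ and $j_i'$, respectively.

Extend $h$ by zero, and put $P=\beta\Pi$ and $B=1/(1-\beta)$. The vector $W=(I-P)^{-1}h$ has entries in $[0,B]$, and its first $n$ entries are the values of the given chain. Set
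$$C=50B^2n^2,\qquad \phi(s)=C-Bs^2,\qquad g=h+(I-P)\phi,\qquad J(s)=C/2+s .$$
Every cost lies within $10Bn^2$ of $50Bn^2$. Every residual lies within $13Bn^2$ of $25Bn^2$. Hence $0\le c_i\le\bar c<\underline g$.

The cost-to-go is $J_\mu=W+\phi$. It is concave in the index $s$, because the second differences of $W$ are at most $2B$ and those of $\phi$ equal $-2B$.

For any $\tilde P$ as in the statement, each row of $\tilde P/\beta$ is a distribution with the same mean index as the corresponding row of $\Pi$. Each row of $\Pi$ is supported on one index or two consecutive indices. Jensen's inequality, applied to the linear interpolation of $J_\mu$, therefore gives $\tilde PJ_\mu\le PJ_\mu$.

Thus $g+\tilde PJ_\mu\le J_\mu$, and the cost-to-go under $\tilde P$ is at most $J_\mu$. Since $P$ is itself allowed, the least upper bound is $W+\phi$. Subtracting $\phi$ gives the values of the chain. ∎

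## Conclusion

The values and action costs from one Bellman update determine an exact test for properness and, when the test passes, an exact worst-case cost. The bound of Hansen and Abdoulahi is a linear relaxation of this worst case. Whenever their theorem applies, the worst case itself can be computed in $O(n\log n)$ time, and exact algebraic computation can do no better.

Two questions remain open. The first is whether the bound can be computed in near-linear time when there is no trap but some residual is at least the cost of its own action. The second is to find the best possible bound for Gauss–Seidel updates.
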